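# Minimax Rates for Heterogeneous Long-Term Treatment Effects under Limited Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous long-term treatment effects (HLTEs) are learned by linking a short-term dataset to a long-term dataset through a surrogate. Existing learners downweight units with low treatment overlap or low outcome overlap, but the best possible accuracy under these two kinds of overlap is unknown. We determine it for a surrogate with $K$ levels, with no smoothness assumption on any propensity score. For outcome-type nuisances of Hölder smoothness $\beta\le2$ and an effect of any smoothness $\gamma\ge\beta$, our upper and lower bounds match up to an arbitrarily small loss in the exponent, uniformly over the overlap levels. The rate is governed by one explicit overlap weight, which moves from the *minimum* of the overlaps in smooth problems to their *product* in rough ones. In rough problems, every additional surrogate level lowers the exponent. For all $\beta$, we find the threshold at which the oracle rate is lost. The upper bound is attained by a matching learner that estimates no propensity score and does not know the overlap.

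## 1 Introduction

Many decisions concern outcomes that appear years after a study ends. The surrogate approach combines a dataset $\mathcal D_1$ that records a treatment and a short-term surrogate with a dataset $\mathcal D_2$ that records the surrogate and the long-term outcome [2, 3].

**Example.** A study of a new cancer drug records tumor response in one of four categories. A registry links these categories to survival. Elderly patients may rarely receive the drug, and they may also be rare in the registry. How accurately can their survival benefit be estimated, and which shortage matters more?

Ma, Frauen, Melnychuk and Feuerriegel [11] identified these two overlap problems. They proposed orthogonal learners whose losses are weighted by functions of the treatment propensity $\pi$ and the probability $\rho$ of observing the outcome, such as $\pi^2(1-\pi)^2\rho$. They left open which weight is optimal for heterogeneous effects. Behind this lies a question about all estimators: how much information does a population with given overlap carry about its HLTE?

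We answer that question for categorical surrogates. The units fall into $K+2$ groups: treated, control, and one long-term group per surrogate level. Suppose there are $n$ units and $d$ covariates, and the group probabilities are at least $\varepsilon_1\le\dots\le\varepsilon_{K+2}$. For $\beta\le 2$, the minimax error is essentially the solution $t$ of

$$
n\,\omega(t)\,t^{2+d/\gamma}=1,\qquad 
\omega(t)=\varepsilon_1\prod_{j=2}^{K+2}\min\{1,\;n\varepsilon_jt^{d/\beta}\}^{\max\{1,\beta\}}.
$$

This is the usual equation for regression on $n\omega(t)$ observations.

Our **contributions** are: (1) a learner that attains this rate for every $\beta$ and adapts to the overlap; (2) a matching lower bound for $\beta\le2$, under pointwise and integrated loss; (3) for every $\beta$, the threshold for the oracle rate, which depends on the two rarest groups.

## 2 Related work

**Long-term effects:** Identification and efficient estimation of average effects under surrogacy are treated in [2, 3]. For HLTEs, Ma et al. [11] prove an error bound in terms of nuisance errors at fixed overlap, and a variance comparison for linear models. They give no minimax lower bound.

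**Overlap weighting:** Variance-minimizing weights for average effects go back to Crump et al. [4]. With several treatments, the corresponding weight is the harmonic mean of the propensities [9]. This agrees with our weight in smooth problems.

**Minimax rates with two groups:** For the ordinary conditional average treatment effect (CATE), Gao and Han [6] discard poorly matched pairs. They obtain $n^{-2/(2+d/\gamma+d/\beta)}+n^{-\gamma/(2\gamma+d)}$ up to logarithms when $\beta\le\gamma\le1$, and they also track the density ratio. Kennedy et al. [8] and Liu and Neykov [10] treat smooth propensities. Hou and Li [7] treat rough covariate densities at all smoothness levels.

**Techniques we build on:** Correcting a close pair by polynomial interpolation appears in Aronow and Lopatto [1] and in [7]. From [1] we also take two lower-bound ideas: measuring a function of the design by the cost of writing it as a sum of products, and reweighting a prior to cancel the Poisson normalization. Our additions handle many groups with very different sampling densities, and an identification formula that is nonlinear.

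**Research gap:** These minimax results for the CATE concern a difference of two regressions. They do not show how several overlaps combine, or how the surrogate enters the rate.

## 3 Problem formulation

**Setup:** We observe $n$ independent copies of $(X,R,(1-R)A,S,RY)$. The covariate $X\in[0,1]^d$ has density $f$, the treatment $A$ is binary, the surrogate $S$ lies in $\{1,\dots,K\}$ with $K\ge2$, and $Y\in[0,1]$. Units with $R=0$ form $\mathcal D_1$, and units with $R=1$ form $\mathcal D_2$.

**Nuisance functions:** Write $\pi(x)=\Pr(A=1\mid X=x,R=0)$, $\rho(x)=\Pr(R=1\mid X=x)$, and

$$
p_a(s,x)=\Pr(S=s\mid A=a,X=x,R=0),\qquad h(s,x)=\mathbb E[Y\mid S=s,X=x,R=1].
$$

Each unit belongs to one of $r=K+2$ groups, recorded by a label $G$. The group probabilities $e_j(x)=\Pr(G=j\mid X=x)$ are

- $(1-\rho)\pi$ for treated units,
- $(1-\rho)(1-\pi)$ for controls,
- $\rho\Pr(S=s\mid X=x,R=1)$ for long-term units at level $s$.

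**Causal estimand:** Under the standard surrogacy model [2, 11], the HLTE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x,R=0]$ equals

$$
\tau(x)=\sum_{s=1}^K h(s,x)\{p_1(s,x)-p_0(s,x)\}.\tag{1}
$$

Let $\|\cdot\|_\beta$ be the Hölder norm. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm, of order $\beta-\lceil\beta\rceil+1$, of the highest ones.

**Assumption 3.1 (Overlap).** *We have $1/2\le f\le2$ and $e_j(x)\ge\varepsilon_j$ for all $x$ and $j$. The groups are numbered so that $1/n\le\varepsilon_1\le\dots\le\varepsilon_r=1/(4r)$.*

**Assumption 3.2 (Smoothness).** *For fixed $0<\beta\le\gamma<\infty$ and $B\ge1$, all of $\|h(s,\cdot)\|_\beta$, $\|p_a(s,\cdot)\|_\beta$ and $\|\tau\|_\gamma$ are at most $B$.*

Let $\mathcal P(\varepsilon)$ be the resulting model, and put $n_j=n\varepsilon_j$. Any group may occupy any position in the ordering, and the $\varepsilon_j$ may depend on $n$. The value of $\varepsilon_r$ only says that one group is not rare. Allowing $\gamma>\beta$ expresses the premise of two-stage learners, namely that the effect is simpler than the nuisances.

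We consider pointwise squared error and $\mathrm{PEHE}(\hat\tau)=\mathbb E\int(\hat\tau-\tau)^2\,dP_{X\mid R=0}$. Constants, including those in $\lesssim$, may depend on $(d,K,\beta,\gamma,B)$ but never on $n$ or $\varepsilon$.

## 4 What first-order weighting suggests

Let $\pi_s$ and $\rho_s$ be the versions of $\pi$ and $\rho$ that also condition on $S=s$. By Bayes' rule, the coefficient of $Y-h$ in the orthogonal pseudo-outcome of [11] is

$$
\frac{1-\rho_s}{\rho_s}\cdot\frac{\pi_s-\pi}{\pi(1-\pi)}
=\frac{(1-\rho)(p_1-p_0)}{\rho\,\Pr(S=s\mid X,R=1)}.
$$

The treatment propensity cancels. After division by $1-\rho$, the unweighted pseudo-outcome therefore has conditional variance $O(\sum_j1/e_j)$. With known nuisances, this suggests a weight of order $\min_je_j$. Accordingly, we call $n_1^{-\gamma/(2\gamma+d)}$ the *oracle rate*.

**Why this is not enough:** The calculation ignores nuisance bias. Orthogonality reduces that bias when the propensities can be estimated accurately, which overlap alone does not guarantee. Without such estimates, bias must be controlled by comparing nearby units from all $r$ groups.

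## 5 The LT-M-learner and its optimality

**Main idea:** Retargeting over $X$ leaves $\tau$ unchanged [11]. Our long-term matching learner (LT-M-learner) retargets to locations where every regression in (1) can be evaluated with small bias.

**Overview:** Section 5.1 defines the learner, Section 5.2 states the two bounds, and Section 5.3 draws their consequences.

### 5.1 Construction

Fix a sufficiently large constant $C_0=C_0(d,\beta)$. A **$t$-matched set** consists of a center $z\in\{X_1,\dots,X_n\}$ and weights $c_1,\dots,c_n$ such that, for every group $j$ and every polynomial $P$ of degree less than $\beta$,

$$
\sum_{G_i=j}c_iP(X_i)=P(z),\qquad \sum_{G_i=j}|c_i|\le C_0,\qquad \sum_{G_i=j}|c_i|\,|X_i-z|^\beta\le C_0t.\tag{2}
$$

Matched sets are *disjoint* if no unit has nonzero weight in two of them. The pseudo-outcome of a matched set is

$$
\mathcal T=\sum_{s=1}^K\Big(\sum_{R_i=1,\,S_i=s}c_iY_i\Big)\Big(\sum_{R_i=0}c_i(2A_i-1)\mathbb 1\{S_i=s\}\Big).
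$$

For $\nu>0$, fix points in $(0,1)^d$ at which interpolation by polynomials of degree less than $\nu$ is uniquely solvable. Surround them by small disjoint cubes $V^\nu_1,V^\nu_2,\dots$. Choose the cubes so small that such a polynomial is determined by its averages under any probability measures on them, through a uniformly bounded linear map.

> **LT-M-learner at $x$.** For $t\in\{1,\frac12,\frac14,\dots\}$, take a cube of side $t^{1/\gamma}$ in $[0,1]^d$ containing $x$, and rescale the $V_k^\gamma$ into it. Call $t$ *feasible* if there are disjoint $t$-matched sets with $t^{-2}$ centers in each rescaled cube.
>
> Take the smallest feasible value $\hat t$. Fit the polynomial of degree less than $\gamma$ whose average over the centers in each cube equals the average of their pseudo-outcomes. Return its value at $x$, clipped to $[-1,1]$. If no value is feasible, return $0$ and set $\hat t=1$.

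All choices follow fixed measurable rules that use only $(X_i,G_i)_{i\le n}$.

### 5.2 Theoretical guarantees

For $\kappa\ge1$, define the overlap weight $\omega_\kappa$ and the rate $\theta_\kappa\in(0,1]$ by

$$
\omega_\kappa(t)=\varepsilon_1\prod_{j=2}^r\min\{1,n_jt^{d/\beta}\}^\kappa,\qquad n\,\omega_\kappa(\theta_\kappa)\,\theta_\kappa^{2+d/\gamma}=1.\tag{3}
$$

Since the $n_j$ are sorted, this is equivalent to

$$
\theta_\kappa=\max_{1\le L\le r}\big\{n_1(n_2\cdots n_L)^\kappa\big\}^{-1/\{2+d/\gamma+(L-1)\kappa d/\beta\}}.\tag{4}
$$

Put $\kappa_+=\max\{1,\beta\}$ and $\kappa_-=\min\{\kappa_+,2\}$. These coincide when $\beta\le2$.

**Theorem 5.1 (Upper bound).** *For all $P\in\mathcal P(\varepsilon)$ and $x\in[0,1]^d$, the LT-M-learner satisfies*

$$
\mathbb E_P\{\hat\tau(x)-\tau(x)\}^2\lesssim\theta_{\kappa_+}^2.
$$

*The same bound holds for its PEHE.*

**Theorem 5.2 (Lower bound).** *For every $\eta>0$ there is $c_\eta>0$, independent of $n$ and $\varepsilon$, such that*

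$$
\inf_{\hat\tau}\sup_{P\in\mathcal P(\varepsilon)}\mathrm{PEHE}(\hat\tau)\ge c_\eta\,\theta_{\kappa_-}^{2+\eta}.
$$

*The infimum is over all estimators. The same bound holds for the squared error at any fixed point.*

*Proof.* See Appendices A and B. ∎

The proof of Theorem 5.1 uses overlap only within distance $O(\theta_{\kappa_+}^{1/\gamma})$ of $x$. The learner therefore adapts separately to the overlap of each subpopulation.

### 5.3 Consequences

The following statements are obtained by evaluating (4).

**Corollary 5.3 (Cost of a surrogate level).** *Let $\beta\le2$, let $\kappa=\kappa_+$, and let the overlap be fixed. If $d/\beta\le2+d/\gamma$, the minimax root-mean-square error has order $n^{-\gamma/(2\gamma+d)}$. Otherwise it is $n^{-\alpha_K+o(1)}$, where*

$$
\alpha_K=\frac{1+(K+1)\kappa}{2+d/\gamma+(K+1)\kappa d/\beta}.
$$

*This exponent decreases strictly in $K$, with limit $\beta/d$.*

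Setting $K=0$ formally gives the CATE exponent of [6], and that of [7] as the propensity smoothness tends to zero. For $d=10$, $\beta=1$ and $\gamma=5$, the oracle exponent is $1/4$ and the two-group exponent is $1/7$. With a binary surrogate, the exponent is $2/17$.

**Corollary 5.4 (The two overlaps).** *Let $\beta\le1$. Give the treated group the level $\varepsilon_\pi$, each long-term group the level $\varepsilon_\rho$, and the controls the level $1/(4r)$. With $d_k=2+d/\gamma+kd/\beta$, the rate in both theorems is*

$$
\theta_1\asymp\max\Big\{(n\min\{\varepsilon_\pi,\varepsilon_\rho\})^{-1/d_0},\ (n^K\varepsilon_\rho^K)^{-1/d_{K-1}},\ (n^{K+1}\varepsilon_\pi\varepsilon_\rho^K)^{-1/d_K},\ (n^{K+2}\varepsilon_\pi\varepsilon_\rho^K)^{-1/d_{K+1}}\Big\}.
$$

**Corollary 5.5 (Oracle threshold).** *Let $\beta>0$ be arbitrary and put $q=(d/\beta)/(2+d/\gamma)$. If $n_2\ge n_1^{q}$, the oracle rate is attained. If $n_2\le n_1^{q-c}$ for a fixed $c>0$, the minimax error exceeds the oracle rate by a positive power of $n_1$.*

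The two overlaps are thus not interchangeable. When treated units are the rarest, enough data in the other groups restores the oracle rate at any smoothness. When the long-term groups are the rarest and equally rare, $n_2=n_1$. The oracle rate then requires $\beta\ge d\gamma/(2\gamma+d)$, however large $\mathcal D_1$ is.

**Which overlap weight is right?** For $\beta\le2$, the theorems identify $n\omega_{\kappa_+}(\theta_{\kappa_+})$ as the effective sample size. In Corollary 5.4, the weight ranges from $\min\{\varepsilon_\pi,\varepsilon_\rho\}$ to a multiple of $\varepsilon_\pi\varepsilon_\rho^K$.

No function of the overlaps alone can even rank populations correctly. Take $u=n^{-c}$ with $c$ small, and compare $(\varepsilon_\pi,\varepsilon_\rho)=(u,u)$ with $(u^2,1/(4r))$. If $q<1$, the relevant factors are $u$ and $u^2$, so the first population is polynomially easier. If $q>1$, they are $u^{1+K\kappa_+}$ and $u^2$, and the order reverses.

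**Limitations:** The lower bound loses an arbitrarily small power. For $\beta>2$, outside the oracle regime, the two exponents differ, although at fixed overlap both tend to $\beta/d$ as $K$ grows. Known or smooth propensities can permit faster rates. The search for $\hat t$ is combinatorial; when $\varepsilon$ is known, Appendix A gives an explicit construction.

**Conclusion:** With a categorical surrogate and $\beta\le2$, the attainable accuracy is set by the number of complete matched sets. This count determines how treatment overlap, outcome overlap and the number of surrogate levels combine.

## Appendix A: Proof of Theorem 5.1

Write $\kappa=\kappa_+$, $\omega=\omega_\kappa$ and $\theta=\theta_\kappa$.

**Lemma A.1.** *Let $V\subset[0,1]^d$ be a cube with $n_1\operatorname{vol}(V)\ge1$, and put $m=n\omega(t)\operatorname{vol}(V)$. With probability at least $1-2e^{-cm}$, the units in $V$ contain at least $cm$ disjoint $t$-matched sets.*

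*Proof.* Take a subsample of Poisson$(n/2)$ size and thin it. Outside an event of probability $e^{-cn}$, the groups then contain independent homogeneous Poisson processes with intensities $n_j/4$.

Pack $V$ with order $n_1\operatorname{vol}(V)$ cells of side $n_1^{-1/d}$. With probability bounded below, the middle third of a cell contains a point $z$ of group 1. Give it weight one. For $j\ge2$, put

$$
a_j=\tfrac13n_j^{-1/d},\qquad u_j=a_j\min\{1,n_jt^{d/\beta}\}^{\kappa/d}.
$$

Require a point $y$ of group $j$ in $z+u_j[-1,0]^d$, and a point $x_k$ of group $j$ in each $z+a_jV_k^\beta$. These regions are disjoint and lie in the cell. The requirement has probability $\gtrsim\min\{1,n_jt^{d/\beta}\}^\kappa$.

Let $L_k$ be the Lagrange polynomials of the $x_k$. Give $y$ weight one and $x_k$ weight $L_k(z)-L_k(y)=O(u_j/a_j)$. The first two conditions in (2) hold. For the third:

- If $\beta\le1$, the weights at the $x_k$ vanish, and $u_j^\beta\le t$.
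- If $\beta>1$, the sum is $O(u_ja_j^{\beta-1})=O(t)$.

Each cell thus yields a matched set with probability $\gtrsim\omega(t)/\varepsilon_1$. The cells are independent, so Chernoff's bound and $m\le n$ finish the proof. ∎

Condition on $(X_i,G_i)_{i\le n}$. By (2) and Taylor's theorem, each factor in $\mathcal T$ is bounded and has bias $O(t)$ for the corresponding factor in (1) at $z$. The two factors use different units, so $\mathbb E\mathcal T=\tau(z)+O(t)$. Disjoint matched sets give independent pseudo-outcomes.

On the window, $\tau$ is within $O(\hat t)$ of its Taylor polynomial at $x$. Each average of pseudo-outcomes therefore estimates the corresponding average of that polynomial with bias $O(\hat t)$ and variance $O(\hat t^2)$. By the choice of the $V_k^\gamma$, the conditional squared error is $O(\hat t^2)$.

We may assume that $\theta$ is small. Take a dyadic $t\in[C_1\theta,2C_1\theta)$. By (3), $n\omega(t)t^{d/\gamma}\ge\theta^{-2}$. For large $C_1$, Lemma A.1 shows that $t$ is feasible with probability $1-O(e^{-c/\theta^2})$. Hence $\mathbb E\hat t^2\lesssim\theta^2$. Integrating over $x$ gives the PEHE bound. ∎

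## Appendix B: Proof of Theorem 5.2

An adversary who saw the design could hide a change in $\tau$ by changing, at each location, the regression of a group with no nearby units. A prior cannot see the design. We show that it can imitate this strategy by correlating the regressions with the design density.

Section B.2 gives the imitation device and Section B.3 the hiding strategy. Section B.4 builds the priors and corrects for the nonlinearity of (1). Section B.5 compares the resulting data distributions.

### B.1 Submodel and scales

Fix $\Delta\in\mathbb R^K$ with $\sum_s\Delta_s=0$ and $0<|\Delta_s|\le1/(4K)$. Put $\tau_0=\sum_s\Delta_s^2$. Let $g:\mathbb R^d\to\mathbb R^r$ have one coordinate per group. We write these as $g_1,\dots,g_r$, or by role as $g_T$, $g_C$ and $g_{H,s}$. Let $Y$ be Bernoulli, and set

$$
p_1=\frac1K+\Big(1+\frac{g_T}{\tau_0}\Big)\Delta_s,\qquad p_0=\frac1K-\frac{g_C}{\tau_0}\Delta_s,\qquad h=\frac12+\Delta_s+\frac{g_{H,s}}{\Delta_s}.
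$$

Then (1) becomes

$$
\tau=\Phi(g):=\tau_0+\sum_{j=1}^rg_j+N(g),\qquad N(g)=\frac{g_T+g_C}{\tau_0}\sum_sg_{H,s}.\tag{5}
$$

If $\|g\|_\beta$ is small, the nuisances satisfy Assumption 3.2. The response probabilities of a unit in group $j$ at $x$ are then affine in $g_j(x)$ and bounded away from zero.

Let $\bar e_j=2\varepsilon_j$ for $j<r$, and $\bar e_r=1-\sum_{j<r}\bar e_j$. Give $(X,G)$ a density proportional to $\bar e_jF(x,j)$, where $3/4\le F\le4/3$. Assumption 3.1 holds, and the density of $X$ given $R=0$ is at least $9/16$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to one on the ball of radius $1/2$. Our hypotheses are

$$
\tau=\tau_0+\sigma\sum_k\iota_k\,\chi\big((\cdot-x_k)/b\big),\qquad \iota_k\in\{0,1\},\tag{6}
$$

with order $b^{-d}$ disjoint bumps centered in the unit cube. For pointwise loss we use a single bump at the given point. Suppose each hypothesis carries a prior on laws in $\mathcal P(\varepsilon)$ with that effect. Suppose also that the data mixtures are within total variation $1/2$ whenever the hypotheses differ in one bump. The arguments of Assouad and Le Cam [12, Chapter 2] then bound both risks below by $c\sigma^2$.

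**The oracle bound.** Let $\mathbf 1_j$ be the $j$th unit vector. Take $F=1$, $g=(\tau-\tau_0)\mathbf 1_1$, $b=n_1^{-1/(2\gamma+d)}$ and $\sigma=cb^\gamma$. Neighboring hypotheses have Kullback–Leibler divergence $O(n_1\sigma^2b^d)=O(c^2)$. Both risks are therefore

$$
\gtrsim n_1^{-2\gamma/(2\gamma+d)}.\tag{7}
$$

**Scales.** Write $\kappa=\kappa_-$ and $\theta=\theta_\kappa$, and fix $\eta\in(0,1)$. Constants may now depend on $\eta$. We prove the bound $c\theta^{2+4r\eta}$, which suffices. If $\theta$ is bounded below, then (3) shows that $n_1$ is bounded, and (7) applies. So assume that $\theta$ is small.

Let $\delta$ be the largest power of two not exceeding $\theta^{1/\beta}$. Put $t=\delta^\beta\asymp\theta$ and $\Lambda=\log(1/t)$. We write $\lessapprox$ for an inequality up to a fixed power of $\Lambda$.

Call group $j$ *active* if $n_j\delta^d\le t^\eta$. The active groups are $1,\dots,L$. Every inactive group contributes a factor at least $t^{2\eta}$ to the product in (3), so

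$$
n_1\prod_{j=2}^L\big\{t^{-\eta}(n_j\delta^d)^\kappa\big\}\lesssim t^{-2-d/\gamma-2r\eta}.\tag{8}
$$

If $L\le1$, then (7) and (8) finish the proof. Assume $L\ge2$.

For $2\le j\le L$, define $\ell_j$ as follows. If $\beta\le1$, let $\ell_j=\delta$. If $\beta>1$, let $\ell_j$ be the largest power of two with $n_j\ell_j^d\le t^\eta$. Put $\ell=\ell_1=\ell_2$. In all cases,

$$
\delta\le\ell_j\le\ell,\qquad n_j\ell_j^d\le t^\eta\qquad(j\le L).
$$

In (6), take $b=\theta^{1/\gamma}$ and $\sigma=t^{1+2r\eta}$. Then $\|\tau-\tau_0\|_\gamma\to0$ as $t\to0$. We also have

$$
\ell\le b,\qquad \ell^{2\beta}\lesssim t^{1+4\beta/(3d)}.\tag{9}
$$

Indeed, $\ell\le n_2^{-1/d}\le n_1^{-1/d}$, and (3) gives $n_1\theta^{d/\gamma}\ge1$ and $n_2^{1+\kappa}\theta^{2+\kappa d/\beta}\ge1$. The second inequality yields $\ell^{2\beta}\le\theta^{(2\kappa+4\beta/d)/(1+\kappa)}$, and $1\le\kappa\le2$.

Finally, define $\|u\|_*=\|u(\ell\,\cdot)\|_\beta$ on $\mathbb R^d$. Then $\|uv\|_*\lesssim\|u\|_*\|v\|_*$ and $\|u\|_\beta\le\ell^{-\beta}\|u\|_*$.

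### B.2 Shifting a variable by a function of the design

Fix an integer $M\ge1$ and a region $\mathcal R\subset[0,1]^d\times\{1,\dots,r\}$. Consider designs $\mathcal X=(\mathcal X_1,\dots,\mathcal X_r)$ with at most $M$ points in $\mathcal R$. Write $\varphi^{\mathcal X}$ for the product of a function $\varphi$ over these points.

The *cost* of a function $H$ of these points is the infimum of $\sum_k|c_k|$ over countable representations

$$
H(\mathcal X)=\sum_kc_k\varphi_k^{\mathcal X},\qquad \varphi_k:\mathcal R\to[-1,1].
$$

Cost is subadditive and submultiplicative.

**Lemma B.1.** *The following functions have cost $O(1)$, with constants depending on $M$.*

1. *Sums $\sum_{y}\varphi(y)$ over the points in $\mathcal R$, with $|\varphi|\le1$.*
2. *Bounded functions of the numbers of points in a bounded number of subsets of $\mathcal R$.*
3. *Expressions $\sum_{y\in\mathcal X_i}\varphi(y)\prod_{l=1}^k\sum_{z\in\mathcal X_{j_l}}\varphi_l(z)\Gamma_l(z-y)$ over points in $\mathcal R$. Here $k\le r$, the functions $\varphi,\varphi_l$ are bounded, and each $\Gamma_l$ equals, on the relevant differences, a Fourier series whose coefficients have absolute sum $O(1)$.*

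*Proof.* For part 1, split $\varphi$ into its positive and negative parts. If $0\le\varphi\le1$, the sum is minus the derivative at zero of $s\mapsto(1-s\varphi)^{\mathcal X}$. This polynomial has degree at most $M$, so its derivative is a fixed linear combination of its values at $0,1/M,\dots,1$.

For part 2, interpolate by a polynomial in the counts and use part 1. For part 3, expand the Fourier series. Each term is a product of sums whose real and imaginary parts are covered by part 1. ∎

Let $p$ be the probability density on $\mathbb R$ proportional to $1/\cosh\xi$.

**Lemma B.2.** *Let $H$ have cost $O(1)$, and let $0<\epsilon\le1/3$. There is a random function $F$, equal to one off $\mathcal R$ and satisfying $|F-1|\le3\epsilon$, with the following property. For every $|a|\le c\epsilon^M$ there are probability densities $p_a(\xi\mid F)\le2p(\xi)$ such that*

$$
\mathbb E\big[p_a(\xi\mid F)F^{\mathcal X}\big]=p\big(\xi-aH(\mathcal X)\big)\,\mathbb E\big[F^{\mathcal X}\big]\tag{10}
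$$

*whenever $\mathcal R$ contains at most $M$ points. The law of $F$ does not depend on $a$.*

*Proof.* Rescale $H$ to have cost less than one. Then $H=\mathbb E[\varsigma\varphi^{\mathcal X}]$ for a random pair with $|\varsigma|\le1$ and $|\varphi|\le1$. Multiplying $k$ independent copies gives $H^k=\mathbb E[\varsigma_k\varphi_k^{\mathcal X}]$.

Expand

$$
\frac{p(\xi-z)}{p(\xi)}=\frac1{\cosh z-\tanh\xi\,\sinh z}=1+\sum_{k\ge1}c_k(\xi)z^k.
$$

The ratio is bounded by two for complex $|z|\le1/4$, so $|c_k|\le2\cdot4^k$. Translates of $p$ integrate to one, so $\int c_kp=0$.

Let $s$ be uniform on $\{0,\epsilon/M,\dots,\epsilon\}$. Lagrange extrapolation gives a function $w$ with $|w|\lesssim\epsilon^{-M}$ such that $\mathbb E[w(s)P(s)]=P(1)$ for all polynomials of degree at most $M$.

Define $F$ and an auxiliary variable $Z(\xi)$ recursively. With probability $1/2$, set $F=1$ and $Z=0$. Otherwise draw $k\ge1$ with probability $2^{-k}$. Then draw $(\varsigma_k,\varphi_k)$, $s$ and a copy $F'$ of $F$ independently, and set

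$$
F=1+s(F'\varphi_k-1)\ \text{ on }\mathcal R,\qquad Z(\xi)=2^{k+1}c_k(\xi)a^k\varsigma_kw(s).
$$

The recursion stops almost surely, and induction gives $|F-1|\le3\epsilon$. For small $c$ we have $|Z|\le1$.

The product $F^{\mathcal X}$ is a polynomial of degree at most $M$ in $s$. Its value at $s=1$ is $(F')^{\mathcal X}\varphi_k^{\mathcal X}$. Therefore

$$
\mathbb E[Z(\xi)F^{\mathcal X}]=\sum_{k\ge1}c_k(\xi)a^kH(\mathcal X)^k\,\mathbb E[F^{\mathcal X}].
$$

Take $p_a(\xi\mid F)=p(\xi)\{1+\mathbb E[Z(\xi)\mid F]\}$. ∎

### B.3 Hiding one wavelet

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with $\lceil\beta\rceil$ continuous derivatives, whose wavelets annihilate polynomials of degree less than $\beta$ [5]. Start it with scaling functions at scale $\ell$, and renormalize all elements to have supremum norm one. Keep the elements $\psi$ whose support meets $[0,1]^d$ and whose scale $w$ lies in $[\ell\delta^{d/\beta},\ell]$.

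Write $D_\psi$ for the coefficient of $\psi$ in a compactly supported function $D$. Taylor's theorem and summation over the omitted scales give

$$
|D_\psi|\lesssim(w/\ell)^\beta\|D\|_*,\qquad \sup_{[0,1]^d}\Big|D-\sum_\psi D_\psi\psi\Big|\lesssim\delta^d\|D\|_*.\tag{11}
$$

For each scale $w$ and each dyadic $\lambda\in[\delta_w,w]$, where $\delta_w=\delta w/\ell$, put

$$
u_w(\lambda)=\delta_w^\beta\lambda^{1-\beta}.
$$

Always $u_w(\lambda)\le\delta_w$. When $\beta\le1$, this holds because $\lambda=w=\delta_w$.

Call a point $y$ of an active group $i$ *exposed* if, for some retained scale $w$, every other active group $j$ satisfies one of the following, with $C$ a large constant:

- **(E1)** It has a point within $u_w(w\wedge\ell_j)$ of $y$.
- **(E2)** For some dyadic $\lambda\in[\delta_w,w\wedge\ell_j]$, it has a point within $Cu_w(\lambda)$ of $y$ and another within $C\lambda$.

**Lemma B.3.** *Suppose the groups are independent Poisson processes with intensities $O(n_j)$. The expected number of exposed points in a set of volume $O(b^d)$ is $\lessapprox t^{-2-2r\eta}$.*

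*Proof.* For fixed $y$ and $w$, the probability that group $j$ satisfies (E1) or (E2) is

$$
\lesssim n_ju_w(w\wedge\ell_j)^d+\sum_\lambda n_j^2\{\lambda u_w(\lambda)\}^d.
$$

For $\beta\le1$, this is $O(n_j\delta^d)$.

For $\beta>1$, checking the cases $w\ge\ell_j$ and $w<\ell_j$ gives $u_w(w\wedge\ell_j)\le t\ell_j^{1-\beta}$. Also, $\lambda u_w(\lambda)$ is monotone in $\lambda$, so it is at most $\max\{\delta^2,t\ell_j^{2-\beta}\}$. Since $n_j\ell_j^d\le1$, the probability is

$$
\lessapprox n_j\delta^d(\delta/\ell_j)^{d(\beta-1)}+(n_j\delta^d)^2.
$$

In both cases it is $\lessapprox q_j$, where

$$
q_j=t^{-\eta}\,n_j\delta^d\,(n_{\max\{j,2\}}\delta^d)^{\kappa-1}.
$$

There are $O(\Lambda)$ scales. By independence, the expected count is $\lessapprox b^d\sum_{i\le L}n_i\prod_{j\le L,\,j\ne i}q_j$. The ratio $q_j/n_j$ is nondecreasing, so the term $i=1$ is the largest. Now apply (8). ∎

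For a half-open dyadic cube $Q$, let $|Q|$ be its side length and $kQ$ its concentric dilation. Define the region

$$
\mathcal R(Q)=(30Q\cap[0,1]^d)\times\{j\le L:\ell_j\ge|Q|\}.
$$

Under the intensities of Lemma B.3, it contains $O(t^\eta)$ points on average.

**Lemma B.4.** *For each $\psi$ there is a deterministic rooted forest of depth at most $r+1$. Each node $v$ has a dyadic cube $Q_v$, a function $H_v$ of cost $O(1)$ on $\mathcal R(Q_v)$, and a deterministic function $\boldsymbol\psi_v:\mathbb R^d\to\mathbb R^r$ whose coordinates sum to zero. They have the following properties.*

1. *There are at most $t^{-C}$ nodes, with $C$ independent of $M$. The sets $30Q_v$ lie within $O(\ell)$ of the support of $\psi$, and each point belongs to $\lessapprox1$ of them.*
2. *The function $\boldsymbol\psi_v$ is supported in $3Q_v$, and $\delta_w^\beta\|\boldsymbol\psi_v\|_*\lesssim\ell^\beta$.*
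3. *Define*
$$
\boldsymbol\psi^{\mathcal X}=\psi\mathbf 1_1+\sum_v\Big(\prod_{v'\preceq v}H_{v'}(\mathcal X)\Big)\boldsymbol\psi_v,\tag{12}
$$
*where the product runs over $v$ and its ancestors. For every group $i$ and every $y\in\mathcal X_i$,*
$$
|\boldsymbol\psi^{\mathcal X}_i(y)|\le|\psi(y)|\,\mathbb 1\{y\text{ is exposed}\}.
$$

*Proof.* Consider dyadic cubes with sides in $[\delta_w,w]$. Call an active group $j$ *free* on $Q$ if $|Q|\le\ell_j$ and $9Q$ contains at most one point of $\mathcal X_j$. A group that is free on a cube is free on its children. Let $I_Q$ indicate that some group is free on $Q$. Set $I_Q=0$ for cubes of side $2w$.

*Step 1: assign $\psi$ to the locally sparsest group.* At each scale $\lambda$, take a smooth nonnegative partition of unity $(\zeta_Q)_{|Q|=\lambda}$, obtained by rescaling a fixed one, with $\zeta_Q$ supported in the interior of $3Q$. Put $W_\lambda=\sum_{|Q|=\lambda}I_Q\zeta_Q$.

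If $|Q'|=2|Q|$ and $\zeta_Q\zeta_{Q'}\not\equiv0$, then $9Q\subset9Q'$, so $I_Q\ge I_{Q'}$. Telescoping the differences $W_\lambda-W_{2\lambda}$ gives

$$
1=(1-W_{\delta_w})+\sum_{|Q'|=2|Q|}I_Q(1-I_{Q'})\zeta_Q\zeta_{Q'}.\tag{13}
$$

All terms are nonnegative.

Assign $\psi(1-W_{\delta_w})$ to coordinate 1. If this function is nonzero at $y\in\mathcal X_1$, every active group has two points within $C\delta_w$ of $y$. Then $y$ is exposed, by (E2) with $\lambda=\delta_w$.

For each nonzero term of the sum, assign $\phi=\psi\zeta_Q\zeta_{Q'}$ to coordinate $i$, the first group that is free on $Q$. This function vanishes on $\mathcal X_i$, except possibly at a single point $y\in3Q$. If there is no such point, the term needs no further treatment.

*Step 2: move the value at $y$ to other groups.* For each active $j\ne i$, take the largest dyadic cube that contains $y$, has side at most $|Q|$, and on which $j$ is free, if one exists. List the resulting pairs as $(j_1,Q_1),(j_2,Q_2),\dots$, by decreasing side and then by group number. Thus $3Q\supset Q_1\supset Q_2\supset\cdots$.

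Put $u_k=u_w(|Q_k|)$ and

$$
m_k(y)=\sum_{z\in\mathcal X_{j_k}}\chi\Big(\frac{z-y}{u_k}\Big),\qquad \Gamma_k(x)=\{1-\chi(x/u_k)\}\frac{x}{|x|^2}.
$$

Since $j_k$ is free on $Q_k$, we have $0\le m_k(y)\le1$. Let $\chi_{Q_k}$ be a smooth cutoff at scale $|Q_k|$ that equals one on $Q_k$ and is supported in $3Q_k$. Define

$$
B_k(x)=\chi_{Q_k}(x)\Big[1-m_k(y)-\sum_{z\in\mathcal X_{j_k}\cap9Q_k}\langle x-y,\Gamma_k(z-y)\rangle\Big].
$$

Then $B_k(y)=1-m_k(y)$. Substituting the only possible point $z$ shows that $B_k$ vanishes on $\mathcal X_{j_k}$. It also vanishes on $\mathcal X_i\setminus\{y\}$, because $3Q_k\subset9Q$.

For each $k$, add the transfer

$$
\phi(y)\Big(\prod_{l<k}m_l(y)\Big)B_k\cdot(\mathbf 1_{j_k}-\mathbf 1_i).\tag{14}
$$

After these transfers, each coordinate of this term vanishes on its own group, except for the value $\phi(y)\prod_km_k(y)$ at $y$.

Suppose that value is nonzero. An active group $j\ne i$ missing from the list has two points within $C\delta_w$ of $y$, so it satisfies (E2). A listed group $j_k$ has a point within $u_k$ of $y$. If $|Q_k|=w\wedge\ell_{j_k}$, this is (E1). Otherwise $j_k$ fails to be free on a cube of side $2|Q_k|\le w\wedge\ell_{j_k}$: the parent of $Q_k$ if $|Q_k|<|Q|$, and $Q'$ if $|Q_k|=|Q|$. It then has two points within $C|Q_k|$ of $y$, which gives (E2). So $y$ is exposed. Summing with (13) gives the bound in part 3.

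*Step 3: write the construction in the form (12).* The forest has three kinds of nodes.

- **Roots** are triples $(Q,Q',i)$ with $\phi\not\equiv0$ and $|Q|\le\ell_i$. The cube is $Q$. The function $H_v$ indicates that $I_{Q'}=0$ and that $i$ is the first free group on $Q$. Put $\boldsymbol\psi_v=\phi(\mathbf 1_i-\mathbf 1_1)$.

- **List nodes** below a root are all possible initial lists $(j_1,Q_1),\dots,(j_k,Q_k)$, sorted as in Step 2 and with $|Q_l|\le\ell_{j_l}$. The parent is the list without its last pair, or the root if $k=1$. The cube is $Q_k$. The function $H_v$ indicates that $j_k$ is free on $Q_k$ and, unless $|Q_k|=|Q|$, is not free on the parent of $Q_k$. Put $\boldsymbol\psi_v=0$.

- **Transfer nodes** are $d+1$ further children of each list node, also with cube $Q_k$. Their functions $\boldsymbol\psi_v$ are $(|Q_k|/u_k)\chi_{Q_k}(\mathbf 1_{j_k}-\mathbf 1_i)$, multiplied by $1$ or by one coordinate of $(x-\text{center of }Q_k)/|Q_k|$. To obtain $H_v$, expand (14) in these functions and sum the coefficient over $y\in\mathcal X_i\cap Q_k$. Then multiply by the indicator that no unlisted group $j\ne i$ precedes $(j_k,Q_k)$.

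An unlisted group precedes $(j_k,Q_k)$ exactly when $|Q_k|<|Q|$ and it is free on the parent of $Q_k$, or when it has a smaller number than $j_k$ and is free on $Q_k$. Hence every $H_v$ depends only on the points in $\mathcal R(Q_v)$. The products of the indicators select exactly the transfers of Step 2, which proves (12).

The indicators have bounded cost by Lemma B.1(2). For the transfer coefficients, periodize on a cube of side $C|Q_k|$. A fixed smooth compactly supported function, rescaled to any smaller scale, has Fourier coefficients of bounded absolute sum. This applies to each $\chi(\cdot/u_l)$. Splitting $\Gamma_k$ smoothly into dyadic annuli bounds its absolute sum by $C\sum_{m\ge0}(2^mu_k)^{-1}\lesssim1/u_k$. We divided the coefficients by $|Q_k|/u_k\ge1$, so Lemma B.1(3) gives bounded cost.

A node is determined by its cube and a sequence of at most $r$ side lengths, up to a bounded number of choices. This proves part 1. Finally, $\delta_w^\beta\boldsymbol\psi_v$ is smooth at scale $|Q_v|\le\ell$ with amplitude $O(|Q_v|^\beta)$, because $\delta_w^\beta|Q_k|/u_k=|Q_k|^\beta$. This proves part 2. ∎

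### B.4 The priors

We use $k_*=\lceil d^2/\beta^2\rceil$ layers, with amplitudes $\sigma_k=\sigma t^{(k-1)\beta/d}$. Note that $\sigma_{k_*+1}\le\delta^d$. The first layer produces the required effect to first order. Each later layer corrects the quadratic error of the previous ones.

Take one copy of the forest for each $\psi$ and each layer. There are at most $t^{-C}$ nodes in total. Fix $M$ with $M\eta>C$.

**The design.** Apply Lemma B.2 at each node to obtain a random factor $F_v$. By Lemma B.4(1), we can choose a common $\epsilon$ with $1/\epsilon\lessapprox1$ such that $F=\prod_vF_v$ always lies in $[3/4,4/3]$.

We work with Poisson sampling at intensity $2n\bar e_jF(x,j)$. Its total mass $\mu(F)$ is at least $3n/2$. Except with probability $e^{-cn}$, we can therefore draw $n$ independent observations from it. This passage changes total variation bounds by $o(1)$, since $n\ge\theta^{-2}$.

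Give the factors $(F_v)$ their product law, reweighted in proportion to $e^{\mu(F)}$. This law does not depend on $\tau$, so neither does the law of $\mathcal X$. Let $\mathcal S$ be the event that every region $\mathcal R(Q_v)$ contains at most $M$ points. Then

$$
\Pr(\mathcal S^c)\lesssim t^{-C}t^{(M+1)\eta}\to0.
$$

**The regressions.** Put $a=c\epsilon^M/\Lambda^2$, so that $1/a\lessapprox1$. Let $[\cdot]$ denote clipping to $[-\Lambda^2,\Lambda^2]$. Start with $g^0=0$ and $D^1=\tau-\tau_0$. In layer $k$, set

$$
x_\psi=\frac{D^k_\psi}{\sigma_k(w/\ell)^\beta}.
$$

Moving down each forest, draw $\xi_v$ from $p_{a[\xi_{v^-}]}(\cdot\mid F_v)$. Here $\xi_{v^-}$ is the value at the parent, or $x_\psi$ if $v$ is a root. With roots at depth one, define

$$
U^k=\sum_\psi\sigma_k(w/\ell)^\beta\Big(x_\psi\psi\mathbf 1_1+\sum_va^{-\operatorname{depth}(v)}\xi_v\boldsymbol\psi_v\Big),
$$

$$
g^k=g^{k-1}+U^k,\qquad D^{k+1}=N(g^{k-1})-N(g^k).
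$$

Let $\mathcal E$ be the event that $|\xi_v|\le\Lambda^2$ for all nodes. Each conditional density is at most $2p$, so $\Pr(\mathcal E^c)\lesssim t^{-C}e^{-\Lambda^2}\to0$.

On $\mathcal E$, we claim that

$$
\|D^k\|_*\lesssim\sigma_k\quad(k\le k_*+1),\qquad \|U^k\|_*\lessapprox(\sigma_k/t)\,\ell^\beta\quad(k\le k_*).\tag{15}
$$

The bound on $D^1$ follows from $\ell\le b$. Given the bound on $D^k$, (11) gives $|x_\psi|\lesssim1$, so no clipping occurs. Since $\sigma_k(w/\ell)^\beta=(\sigma_k/t)\delta_w^\beta$, parts 1 and 2 of Lemma B.4 give the bound on $U^k$. As $N$ is quadratic, (9) yields

$$
\|D^{k+1}\|_*\lesssim\|U^k\|_*\big(\|g^{k-1}\|_*+\|g^k\|_*\big)\lessapprox\frac{\sigma_k}{t}\ell^{2\beta}\lesssim\sigma_{k+1}t^{\beta/(3d)}.
$$

The last factor absorbs the powers of $\Lambda$, which completes the induction. In particular, $\|g^{k_*}\|_\beta\lessapprox t^{2r\eta}$, which tends to zero.

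The coordinates of $U^k$ sum to $\sum_\psi D^k_\psi\psi$. Telescoping in (5) gives

$$
\tau-\Phi(g^{k_*})=D^{k_*+1}+\sum_{k\le k_*}\Big(D^k-\sum_\psi D_\psi^k\psi\Big).
$$

By (11) and (15), this is $O(\delta^d)$ on the unit cube. On $\mathcal E$, define

$$
g=g^{k_*}+\frac{\tau-\Phi(g^{k_*})}{\partial_1\Phi(g^{k_*})}\,\mathbf 1_1.\tag{16}
$$

The map $\Phi$ is affine in its first coordinate, so $\Phi(g)=\tau$ exactly. In the norm $\|\cdot\|_\beta$, the denominator tends to one and the numerator tends to zero. Thus $\|g\|_\beta\to0$. Off $\mathcal E$, take $g=(\tau-\tau_0)\mathbf 1_1$.

For small $t$, every draw from the prior therefore lies in $\mathcal P(\varepsilon)$ and has effect $\tau$.

### B.5 Comparing neighboring hypotheses

The weight $e^{\mu(F)}$ cancels the factor $e^{-\mu(F)}$ in the Poisson likelihood. Relative to the product law of the factors and Lebesgue measure, the density of $(F_v,\xi_v)_v$ given $\mathcal X$ is therefore proportional to

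$$
\prod_vF_v^{\mathcal X}\,p_{a[\xi_{v^-}]}(\xi_v\mid F_v).
$$

Each input $\xi_{v^-}$ depends only on $\tau$ and on earlier $\xi$ variables. On $\mathcal S$, we may thus integrate out each $F_v$ by (10). It follows that, given $\mathcal X$, the innovations

$$
\xi_v-a[\xi_{v^-}]H_v(\mathcal X)
$$

are independent with density $p$, under every hypothesis.

Let $\tau$ and $\tilde\tau$ differ in one bump. Couple their priors by using the same design and, on $\mathcal S$, the same innovations. On $\mathcal S\cap\mathcal E\cap\tilde{\mathcal E}$ there is no clipping, so

$$
\xi_v-\tilde\xi_v=a^{\operatorname{depth}(v)}(x_\psi-\tilde x_\psi)\prod_{v'\preceq v}H_{v'}(\mathcal X).
$$

By (12),

$$
U^k-\tilde U^k=\sum_\psi(D^k-\tilde D^k)_\psi\,\boldsymbol\psi^{\mathcal X}.
$$

Each layer enlarges the support of the difference by $O(\ell)$. All these differences are therefore supported in a deterministic set $V$ of volume $O(b^d)$. By (11), (15), (16) and Lemma B.4(3), every $y\in\mathcal X_i$ satisfies

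$$
|g_i(y)-\tilde g_i(y)|\lesssim\sigma\,\mathbb 1\{y\in V,\ y\text{ exposed}\}+\delta^d\,\mathbb 1\{i=1\}.
$$

Given the design and $g$, the responses are independent. The Kullback–Leibler divergence between the two response laws is $O\big(\sum_i\sum_{y\in\mathcal X_i}|g_i(y)-\tilde g_i(y)|^2\big)$. Apply Lemma B.3 conditionally on $F$. The expectation of this divergence on $\mathcal S\cap\mathcal E\cap\tilde{\mathcal E}$ is

$$
\lessapprox\sigma^2t^{-2-2r\eta}+n_1\delta^{2d}\le t^{2r\eta}+\delta^d,
$$

which tends to zero. The complementary event also has probability tending to zero. By Pinsker's inequality and convexity of total variation, the two data mixtures are within total variation $o(1)$.

The reduction in Section B.1 now bounds both risks below by $c\sigma^2\asymp\theta^{2+4r\eta}$. Since $\eta$ was arbitrary, Theorem 5.2 follows. ∎
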